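# Updating Valuations with Inertia: Equilibrium Selection in Almost All Large Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ players who keep a valuation for each of $m$ actions, choose a highest-valued action except for rare trembles, and move its valuation toward the realized payoff. Revision has inertia: every partial adjustment, including none, has positive probability. Each player's payoffs are distinct integers, and "almost all games" means all but a vanishing fraction of their assignments to action profiles.

For fixed $n$ and $m\to\infty$, we determine the stochastically stable outcomes exactly in almost all games. They are the individually rational profiles that maximize an index, called depth, which is zero outside pure Nash equilibrium and is computed one player at a time. When $n$ also grows, stochastically stable outcomes maximize depth up to an error of $2nm$. For Fujiyama's sign rule with inertia and $m\ge3$, the depth of an equilibrium is, in almost all games, its smallest deviation loss minus one. Selection is thus governed by strictness, which coincides with risk dominance in symmetric 2×2 games.

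**JEL classification:** C72, C73, D83

**Keywords:** Valuation of action, Q-learning, Stochastic stability, Equilibrium selection, Random games

## 1 Introduction

A player who sees only her own payoffs can still keep a score for each action, use the action with the best score, and correct that score afterwards. This is among the simplest models of learning from experience, and it is the core of ε-greedy Q-learning. When several players learn in this way, which outcome prevails in the long run?

Fujiyama (2007) studies the question in symmetric 2×2 coordination games where efficiency and risk dominance conflict. His players move a valuation one unit toward the realized payoff. Using stochastic stability (Kandori, Mailath and Rob 1993, Young 1993), he finds that the risk dominant equilibrium is selected. This contrasts with aspiration learning, which favors efficiency (Karandikar et al. 1998). His result leaves open what the principle of selection is beyond these games, and he asks what happens when the size of a revision depends on the size of the error.

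In this paper we answer both questions for almost all large games, assuming that revision has inertia. Each pure equilibrium has a *depth*, which counts the trembles needed to make one player indifferent between her equilibrium action and another. Fix the number of players and let the number of actions grow. In almost all games without payoff ties, the following holds.

1. If some equilibrium has positive depth, the stochastically stable outcomes are exactly the deepest equilibria.
2. Otherwise, and in particular if there is no pure equilibrium, they are exactly the individually rational profiles.

An approximate version of the first statement holds when the number of players grows. No potential, symmetry or order structure is assumed, and the estimates are uniform over payoff values and revision rules.

With unit steps, the deepest equilibrium in almost all such games is the *strictest* one, whose smallest deviation loss is largest. In a symmetric 2×2 coordination game the stricter equilibrium is the risk dominant one, so Fujiyama's setting cannot separate the two criteria. Large games do. Take two players, unit steps, evenly spaced payoffs and exactly two pure equilibria. In the limit, the selected equilibrium is risk dominated half of the time, and it is Pareto inferior as often as it is Pareto superior.

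Earlier stochastic stability results for this kind of learning concern special games. Dolgopolov (2024) treats the prisoner's dilemma. Xu and Zhao (2026) treat Bertrand-style games with a unique equilibrium. Neither requires inertia. Our proofs use an idea found in Xu and Zhao, that abandoning an action erodes its valuation. They also build on the observation of Sarin and Vahid (1999) that valuations tend to fall toward maxmin payoffs. Our accounting of trembles adapts the radius and modified coradius of Ellison (2000).

Results for typical games concern other dynamics. Johnston, Savery, Scott and Tarbush (2023, 2026) show that, with many players, best replies typically lead from every nonequilibrium profile to every pure equilibrium. With a fixed number of players this fails in a nonvanishing fraction of games. Amiet, Collevecchio and Hamza (2021) obtain convergence of better replies in large two-player games. Newton and Sawa (2024), cited here from memory, study selection by evolutionary dynamics in large random games. Valuation learners need not follow best or better replies, since their scores may be out of date, so a different connectivity argument is required.

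Finally, Pradelski and Young (2012) obtain selection in generic games with a payoff-based rule. Its transition probabilities are designed to favor high welfare, whereas trembles here are uniform. Table 1 summarizes the comparison.

| | Behavior | Games | Conclusion |
|---|---|---|---|
| Fujiyama | Valuations, unit steps | Symmetric 2×2 coordination | Risk dominance |
| Dolgopolov; Xu and Zhao | ε-greedy Q-learning | Dilemma; Bertrand-style | The unique equilibrium |
| Johnston et al. | Best replies with inertia | Almost all with a pure equilibrium, many players | Some equilibrium |
| Present paper | Valuations with inertia | Almost all, many actions | Maximal depth |

Table 1: The present results and related results

Section 2 gives the model and Section 3 the results. Section 4 explains the proofs informally, and Section 5 concludes. The full proofs are in the Appendix.

## 2 The Model

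There are $n\ge2$ players. Player $i$ has a set $A_i$ of $m\ge2$ actions, and $A=\prod_iA_i$. Her payoff function $u_i:A\to\mathbb Z$ is one-to-one. As in Fujiyama (2007), the unit is the smallest difference she records, so multiplying payoffs by a large integer describes a finer grid. "Equilibrium" always means pure Nash equilibrium.

A *state* $v$ lists an integer valuation $v_i(a)$ for every player $i$ and action $a$. It lies between the smallest and the largest payoff that $a$ can give her. An action is *greedy* if it has the highest valuation. In each period, each player independently chooses uniformly among her greedy actions with probability $1-\varepsilon$, and uniformly among all actions with probability $\varepsilon$. A nongreedy choice is a *tremble*.

Only the valuation of the chosen action is revised. Suppose it equals $s$ and the payoff is $\pi$. A full revision takes it to an integer $g_i(s,\pi)$ between $s$ and $\pi$ inclusive, with $g_i(s,\pi)\ne s$ when $\pi\ne s$.

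**Assumption (inertia).** The new valuation is drawn from a distribution that depends only on $(i,s,\pi)$. Its support is the set of all integers between $s$ and $g_i(s,\pi)$ inclusive. Draws are independent across players and periods.

Two cases are of particular interest.

* **Unit steps:** $g_i(s,\pi)=s+\operatorname{sgn}(\pi-s)$. This is Fujiyama's rule with an arbitrarily small probability of skipping a revision. It also covers the Q-learning update $s+\alpha(\pi-s)$ with unbiased random rounding, when $\alpha$ times the payoff range is below one.
* **Proportional steps:** $g_i(s,\pi)=s+\operatorname{sgn}(\pi-s)\lceil\alpha|\pi-s|\rceil$, where $0<\alpha\le1$. This covers the same update with random rounding and a learning rate drawn uniformly from $[0,\alpha]$ in each period.

The process with $\varepsilon=0$ is the *untrembled process*. For $\varepsilon>0$, any single valuation can move one unit in either direction within its range, and the state can also stay put. Hence the process is irreducible and aperiodic. Let $\mu^\varepsilon$ be its stationary distribution. A profile is a *stochastically stable outcome* if the stationary probability that it is played does not vanish as $\varepsilon\to0$.

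To count games, fix for each player a revision rule and a list of $m^n$ distinct integers. A game assigns each list bijectively to $A$. A statement holds in **almost all games**, along a given limit of $(n,m)$, if the fraction of assignments for which it fails tends to zero uniformly over lists and rules. The limit $\varepsilon\to0$ is always taken first, in a fixed game.

## 3 Results

A state is a *pure strategy state* (PSS) at $x\in A$ if, for every $i$, the only greedy action is $x_i$ and $v_i(x_i)=u_i(x)$. A profile $x$ is *individually rational* if, for every $i$,

$$u_i(x)\ge w_i:=\max_{a}\min_{y_{-i}}u_i(a,y_{-i}).$$

**Proposition 1.** *In every game, the untrembled process reaches a PSS with probability one. There is a PSS at $x$ if and only if $x$ is individually rational.*

We next define depth. Fix an equilibrium $x$, a player $i$ and an action $b\ne x_i$. Let $(s,t)$ be her valuations of $x_i$ and $b$, initially $(u_i(x),u_i(b,x_{-i}))$.

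A *move* picks a profile $y$ with $y_i\in\{x_i,b\}$ and changes the corresponding valuation in a way that her rule permits for the payoff $u_i(y)$. Its cost is the number of coordinates in which $y$ differs from $x$, reduced by one if $s=u_i(x)$ before the move. Costs are nonnegative, since $y=x$ changes nothing when $s=u_i(x)$.

Let $R_i(x,b)$ be the least total cost of reaching $s\le t$, or $\infty$ if this is impossible. The **depth** of $x$ is

$$R(x)=\min_i\min_{b\ne x_i}R_i(x,b).$$

Set $R(x)=0$ if $x$ is not an equilibrium. Each $R_i(x,b)$ involves only two valuations and one player's payoffs. It often has a closed form.

**Proposition 2.** *Let $x$ be an equilibrium and $b\ne x_i$.*

*(1) With unit steps, $R_i(x,b)\ge u_i(x)-u_i(b,x_{-i})-1$. Equality holds if a unilateral deviation from $x$ by some other player gives $i$ less than $u_i(b,x_{-i})$.*

*(2) Let $n=2$ and let $g_i$ be nondecreasing in both arguments. Let $p$ be the worst payoff of $x_i$ and $q$ the best payoff of $b$. Define*

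$$s_0=u_i(x),\quad s_{k+1}=g_i(s_k,p),\qquad t_0=u_i(b,x_{-i}),\quad t_{l+1}=g_i(t_l,q).$$

*Then $R_i(x,b)=\min\{k+l: k,l\ge0,\ s_{k+1}\le t_l\}$.*

Part (2) applies to proportional steps. The following two theorems hold for all revision rules with inertia.

**Theorem 1.** *Let $n+m\to\infty$. In almost all games, every stochastically stable outcome $x$ satisfies*

$$R(x)\ge\max_{z\in A}R(z)-2nm.$$

The error does not depend on the grid or on the learning rate. For a fixed number of players it can be removed, which gives our main result.

**Theorem 2.** *Fix $n\ge2$ and let $m\to\infty$. In almost all games, the stochastically stable outcomes are exactly the individually rational profiles at which $R$ is largest.*

Define the *strictness* of an equilibrium by

$$\Delta(x)=\min_i\min_{b\ne x_i}\,[u_i(x)-u_i(b,x_{-i})].$$

**Corollary 1.** *Assume unit steps with inertia, $m\ge3$ and $n+m\to\infty$. In almost all games, $R(x)=\Delta(x)-1$ at every equilibrium, and the following statements hold.*

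*(1) If an equilibrium exists and all payoffs are multiples of an integer $N>2nm+1$, every stochastically stable outcome is a strictest equilibrium.*

*(2) If $n$ is fixed and some equilibrium has $\Delta\ge2$, the stochastically stable outcomes are exactly the strictest equilibria.*

With two players, one equilibrium *risk dominates* another if its product of deviation losses is larger in the 2×2 game that they span (Harsanyi and Selten 1988).

**Corollary 2.** *Assume $n=2$, unit steps with inertia, and payoff lists $\{1,\dots,m^2\}$. Draw a game uniformly among those with exactly two equilibria. As $m\to\infty$, with probability tending to one, one of them is the only stochastically stable outcome. It is risk dominated by the other with limiting probability $1/2$. It is Pareto superior with limiting probability $1/4$, and Pareto inferior with limiting probability $1/4$.*

## 4 Informal Sketches of Proofs

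At a PSS nothing changes until somebody trembles, so one tremble can be treated as free. Free trembles bring the valuations of unused actions toward their payoffs against the current profile. At an equilibrium these payoffs are too low to induce a switch. Depth counts the further trembles needed to create a tie.

The difficulty is that a tie need not lead anywhere, since the player may simply return to her old action. We show that it can start a collapse. A tied player can use either of two actions. One of them disappoints an opponent, whose top valuation falls until she too is tied. Her additional actions disappoint others, and the sets of tied actions grow. The collapse stops only when every player has a tied action that guarantees her current top valuation against all tied actions of the others.

A counting argument shows that, in almost all games, no collapse stops while the tied sets are small. Once they are large, every action meets a very low payoff, so all top valuations become low. A large share of the profiles can then be locked in. Two successive collapses lead to any equilibrium. Thus the cost of leaving an equilibrium is nearly independent of the destination, and its long-run weight is governed by its own depth. This gives Theorem 1.

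The error in Theorem 1 is the cost of starting a collapse at a nonequilibrium profile. With many actions, we show that the process can first move freely to an equilibrium or to a profile where starting costs nothing. This gives Theorem 2.

## 5 Concluding Remarks

We have characterized the long-run outcomes of valuation learning with inertia in almost all games with a fixed number of players and many actions. The process has $nm$ state variables, but selection reduces to separate one-player problems with two variables each. With unit steps, the criterion is strictness.

Several limits should be kept in mind. First, inertia is used throughout. Fujiyama's rule with no skipped revisions, Q-learning with deterministic revisions, and updates with a discounted continuation value are not covered. Second, payoffs are assigned independently across players. Symmetric games and potential games form negligible families, and the theorems make no claim about them. Third, we do not know whether the error in Theorem 1 can be removed when $n\to\infty$. Finally, the results concern vanishing trembles and do not imply fast convergence.

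## Appendix

In a given state, write $\lambda_i=\max_av_i(a)$ for the *level* of player $i$, and $T_i$ for her set of greedy actions. For any product set $T$, put

$$w_i(T)=\max_{a\in T_i}\min_{y_{-i}\in T_{-i}}u_i(a,y_{-i}).$$

For $v'\ne v$, let $c(v,v')$ be the least number of trembles in a profile that can take $v$ to $v'$. The transition probability is of exact order $\varepsilon^{c(v,v')}$. Let $e(v)=\min_{v'\ne v}c(v,v')$.

At a PSS, $e(v)=1$, because a tremble changes the payoffs of the other players. Elsewhere $e(v)=0$. This is clear if the greedy profile is unique. If one player has two greedy actions, they give another player two different payoffs, one of which differs from her valuation.

The *cost* of a step is $c(v,v')-e(v)\ge0$. A path is *free* if its total cost is zero. Thus greedy steps are free, and so is a single tremble from a PSS. In the paths below, only the players mentioned revise, and they revise by one unit unless stated otherwise. Inertia makes this possible.

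### Proof of Proposition 1

Choose a greedy profile $y$ as the current profile. Apply the following *settling procedure* until a PSS is reached.

1. If $v_k(y_k)\ne u_k(y)$ for some $k$, play $y$ and let $k$ revise. If $y_k$ ceases to be greedy, she switches her current action to a greedy one.
2. Otherwise some $k$ has a greedy action $a\ne y_k$. Play $(a,y_{-k})$ and let her revise. If $v_k(a)$ rises, she switches to $a$.

Let $\Psi_k=\sum_av_k(a)-\lambda_k$. This quantity never rises during the procedure. It falls whenever a tied greedy valuation falls, and in particular at every switch of the first kind.

**Claim 1.** *A player $k$ cannot switch twice without $\Psi_k$ falling.*

While $\Psi_k$ is constant, so is her second-highest valuation, counted with multiplicity. A switch of the second kind occurs only at the unique profile where $u_k$ equals that valuation. Two consecutive switches are away from different actions, so they cannot both occur there. This proves the claim.

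Hence there are finitely many falls and switches. Every other step reduces $\sum_k|v_k(y_k)-u_k(y)|$, so the procedure ends. The state space is finite and a PSS is absorbing, which proves the first assertion.

At a PSS at $x$, we have $u_i(x)\ge v_i(a)\ge\min u_i(a,\cdot)$ for all $a$, so $x$ is individually rational. Conversely, for individually rational $x$, define

$$v_i^x(x_i)=u_i(x),\qquad v_i^x(a)=\min\{u_i(a,x_{-i}),\,u_i(x)-1\}\quad(a\ne x_i).$$

Since payoffs are distinct, $\min u_i(a,\cdot)\le u_i(x)-1$ for $a\ne x_i$. So $v^x$ is a state, and it is a PSS. □

Single trembles, with only the trembler revising, give a free path from any PSS at $x$ to $v^x$. Therefore **every state has a free path to some $v^x$**.

### Proof of Proposition 2

A move of cost zero is of one of three kinds. It moves $s$ toward $u_i(x)$, or it moves $s$ starting from $u_i(x)$, or it moves $t$ toward $u_i(b,x_{-i})$.

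(1) Consider $(u_i(x)-1-s)^++(t-u_i(b,x_{-i}))^+$, which starts at zero. Moves of cost zero do not increase it, and other moves increase it by at most one. When $s\le t$ it is at least $u_i(x)-u_i(b,x_{-i})-1$. Repeating the stated deviation attains this bound, since the first move costs zero and each later one costs one.

(2) By monotonicity and induction, after $k$ costly moves of $s$ and $l$ costly moves of $t$ we have $s\ge s_{k+1}$ and $t\le t_l$. This gives the lower bound. To attain it, first make $l$ full revisions of $t$ toward $q$, at a cost of at most one each. Then make $k+1$ full revisions of $s$ toward $p$, at a total cost of at most $k$. □

### Proof of Theorem 1

Lemmas 1–3 hold in every game. Lemmas 4 and 5 count games.

For an equilibrium $x$, let $b_i(x)$ minimize $R_i(x,\cdot)$. Take the second-best reply if it is a minimizer, and otherwise the first minimizer in a fixed order. This choice does not depend on the other players' payoffs. We use the following terms.

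* An equilibrium $x$ has $n$ *seeds*, the sets $\{x_i,b_i(x)\}\times\{x_{-i}\}$. Any other profile $x$ has one seed, $\prod_i\{a:u_i(a,x_{-i})\ge u_i(x)\}$. Every seed contains $x$ and at least one other profile.
* A product set $T$ *extends* a seed $S$ at $x$ if each $T_i$ is obtained by adding to $S_i$ some number of the best remaining actions against $x_{-i}$.
* Such an extension is *closed* if $u_i(a,x_{-i})<w_i(T)$ for all $i$ and all $a\notin T_i$.
* A state is *flat at $x$* if, for some seed $S$ at $x$ and every $i$, all actions in $S_i$ are greedy and $v_i(a)=\min\{u_i(a,x_{-i}),\lambda_i\}$ for $a\notin S_i$.

Let $D_x$ be the set of states whose only greedy profile is $x$. A flat state lies in none of these sets, and its greedy set extends its seed.

**Lemma 1.** *(1) If $x$ is an equilibrium, every path from $v^x$ that leaves $D_x$ costs at least $R(x)$. If $R(x)<\infty$, a path of that cost leads to a state flat at $x$.*

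*(2) If $x$ is any other individually rational profile, a path of cost at most $nm$ leads from $v^x$ to a state flat at $x$.*

*Proof.* (1) At the first exit, $v_i(b)\ge v_i(x_i)$ for some $i$ and $b\ne x_i$. Until then, the number of trembles in a profile is its distance from $x$, and $e(v)=1$ implies $v_i(x_i)=u_i(x)$. So the steps that change these two valuations form a sequence of moves whose cost is at most that of the path. This proves the bound.

Now let $i$ attain $R(x)$ and put $b=b_i(x)$. Take an optimal sequence of moves, stopped when first $s\le t$. Let $\sigma$ be her second-best payoff against $x_{-i}$.

If $s\le\sigma$ at some time, stop at the first such time and delete all moves of $t$. The result is an optimal sequence for the second-best reply, which must then be $b$, and we use that sequence instead. In either case, $s>\max\{t,\sigma\}$ before the last move. Shorten the last move so that it ends with $s=t$; then $s\ge\sigma$.

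Carry out these moves from $v^x$ with only $i$ revising. Before each move the state lies in $D_x$, and it is a PSS exactly when $s=u_i(x)$. So the path costs at most $R(x)$, and it ends in a flat state.

(2) Raise the valuation of each better reply by one unit, using one tremble each. □

If $R(x)=\infty$, Lemma 1 and irreducibility show that $D_x$ is the whole state space. Then $x$ is the only individually rational profile and both theorems are trivial. From now on all depths are finite.

Let $P$ be the transition matrix and put $Q(v,v')=P(v,v')/(1-P(v,v))$ for $v'\ne v$, with $Q(v,v)=0$. The exponent of $\varepsilon$ in $Q(v,v')$ is the cost of the step. The chain $Q$ has the invariant measure $\nu(v)=\mu^\varepsilon(v)(1-P(v,v))$. This is rational in $\varepsilon$, so it has an exact order $\varepsilon^{W(v)}$. For individually rational $x$, put

$$E(x)=W(v^x)+R(x).$$

**Lemma 2.** *(1) If a path of cost $\rho$ leads from $v$ to $v'$, then $W(v')\le W(v)+\rho$.*

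*(2) The stochastically stable outcomes are the individually rational $x$ that minimize $W(v^x)$.*

*(3) If $v\notin D_z$ and a free path leads from $v$ to $v^z$, then $E(z)\le W(v)$.*

*Proof.* Part (1) follows from $\nu(v')\ge\nu(v)Q(v,v')$.

For (2), note that $\mu^\varepsilon(v)$ has exponent $W(v)-e(v)$. Every state has a free path to some $v^x$. By (1), a state that is not a PSS therefore has vanishing probability, and no PSS at $x$ has a smaller exponent than $v^x$.

Part (3) follows from (1) unless $z$ is an equilibrium, so suppose it is. By (1), we may take $v$ to be the last state on the path outside $D_z$. Let $h$ be the probability that $Q$, started at $v^z$, leaves $D_z$ before returning to $v^z$. Observe $Q$ only when it is at $v^z$ or outside $D_z$. The restriction of $\nu$ is invariant for this chain. Balancing the flows out of and into $v^z$ gives

$$\nu(v^z)\,h\ge C\varepsilon^{W(v)}$$

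for some $C>0$. It remains to show that $h=O(\varepsilon^{R(z)})$.

Let $Q_\circ$ be the restriction of $Q$ to $D_z\setminus\{v^z\}$. A free path leaves this set from each of its states. So $\lim_{\varepsilon\to0}Q_\circ$ has spectral radius below one, and $\det(I-Q_\circ)$ is bounded away from zero.

Let $\delta(\xi)$ be the least cost of a path from $v^z$ to a state $\xi$. By the triangle inequality, the numbers $\varepsilon^{\delta(\xi)-\delta(\eta)}Q(\xi,\eta)$ are bounded. This diagonal conjugation preserves determinants, so Cramer's rule gives

$$(I-Q_\circ)^{-1}(\xi,\eta)=O(\varepsilon^{\delta(\eta)-\delta(\xi)}).$$

Consequently,

$$h=\sum_{\zeta\notin D_z}\Big[Q(v^z,\zeta)+\sum_{\xi,\eta}Q(v^z,\xi)(I-Q_\circ)^{-1}(\xi,\eta)Q(\eta,\zeta)\Big]=\sum_{\zeta\notin D_z}O(\varepsilon^{\delta(\zeta)}).$$

By Lemma 1, $\delta(\zeta)\ge R(z)$ in every term. □

**Lemma 3.** *(1) In any state with $\lambda_i>w_i(T)$, a free path replaces $v_i$ by $\min\{v_i,\lambda_i-1\}$ and changes nothing else.*

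*(2) If $y$ is greedy and $u_i(y)>\lambda_i$ for all $i$, a free path leads to $v^y$.*

*(3) For every state flat at $x$, there is a closed extension $T$ of its seed with the following property. A free path leads from the state to $v^y$ for every $y\in T$ such that $u_i(y)\ge w_i(T)$ for all $i$, with equality for at most one $i$.*

*Proof.* (1) Each greedy action of $i$ earns less than $\lambda_i$ against some element of $T_{-i}$. Play these profiles in turn and let $i$ revise.

(2) Repeat $y$ until each $v_i(y_i)$ has risen to $u_i(y)$. The result is a PSS at $y$.

(3) Apply (1) as long as possible. Flatness is preserved. At the end $\lambda_i\le w_i(T)$ for all $i$, so the greedy set $T$ is a closed extension.

Part (2) now applies to $y$, unless $u_i(y)=w_i(T)=\lambda_i$ for one player $i$. In that case, since payoffs are distinct, each of her greedy actions other than $y_i$ earns less than $\lambda_i$ against some element of $T_{-i}$. Lower those valuations first, and then repeat $y$. □

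We now draw the game at random. Let $U_i(y)$, for all $i$ and $y\in A$, be independent and uniform on $[0,1]$. Assign each list in the order of $U_i$. Fix any sequence of sizes, lists and rules with $n+m\to\infty$. "With high probability" means with probability tending to one along this sequence. Since the sequence is arbitrary, the conclusions are uniform.

Put $M=m^{n-1}$, so that $M\to\infty$. By passing to subsequences it suffices to treat two cases.

* **Case 1:** $n$ is constant. Put $\theta=(\log m)^{-2}$.
* **Case 2:** $n\to\infty$. Put $\theta=M^{-1/4}$.

In both cases $n\theta\to0$, and eventually $\theta\ge M^{-1/4}$. A *line* is a set of the form $A_i\times\{x_{-i}\}$.

**Lemma 4.** *With high probability, every closed extension $T$ of every seed satisfies $|T_{-i}|\ge M^{1/3}$ for all $i$.*

*Proof.* Fix $x$ and the sizes $k_j=|T_j|$. Put $K=\prod_jk_j\ge2$ and $L_j=K/k_j$. For an equilibrium seed, also fix its player $i$ and its second action $b$.

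Condition on how each player $j$ ranks her actions against $x_{-j}$. This determines $T$. If $k_j<m$, the best action outside $T_j$ has rank at most $k_j+1$. Closedness then requires some $a\in T_j$ whose $L_j-1$ payoffs against $T_{-j}\setminus\{x_{-j}\}$ all exceed the $(k_j+1)$th best payoff against $x_{-j}$.

One minus the corresponding uniform order statistic has the Beta$(k_j+1,m-k_j)$ distribution. So this requirement has conditional probability at most

$$p_j=\min\Big\{1,\ k_j\prod_{t=1}^{L_j-1}\frac{k_j+t}{m+t}\Big\}.$$

The bound is trivially valid when $k_j=m$. The requirements are conditionally independent across players.

For a nonequilibrium seed, $x_j$ must be among the $k_j$ best replies, which has probability $k_j/m$. A profile is an equilibrium with probability $m^{-n}$. Summing over $x$, the expected number of closed extensions with these sizes is at most

$$K\prod_jp_j\quad\text{for nonequilibrium seeds},\tag{1}$$

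$$\min\Big\{m\prod_jp_j,\ \prod_{j\ne i}p_j\Big\}\quad\text{for equilibrium seeds of player }i.\tag{2}$$

The first bound in (2) sums over $b$. The second conditions on all of $U_i$, which determines $b_i(x)$. We now sum these bounds over size vectors with $\min_jL_j<M^{1/3}$.

*Case 1.* Suppose first that $\max_jk_j>4n$. A player $j$ of smallest size has $k_j<m^{1/3}$ and $L_j>4n$. Hence $p_j=O(m^{1/3-8n/3})$. There are at most $m^n$ size vectors, and $K\le m^n$. Their total contribution is $O(m^{1/3-2n/3})$.

The remaining vectors are bounded in number and in size. For them, $p_j=O(1/m)$ whenever $L_j\ge2$. If two sizes exceed one, this holds for every $j$, so (1) and the first bound in (2) are $O(m^{1-n})$. If only $k_i$ exceeds one, an equilibrium seed must belong to $i$. Then (1) and the second bound in (2) are $O(1/m)$.

*Case 2.* Here $K\le m^{(n+2)/3}$, so at most $2(n+2)/3$ players have $k_j>\sqrt m$. At most two players have $L_j<k_j^2$, since this means $k_j>K^{1/3}$. Thus, for large $n$ and any $i$, at least $n/4$ players $j\ne i$ satisfy $k_j\le\sqrt m$ and $L_j\ge k_j^2$.

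We claim that $p_j\le K^{-1/6}$ for each of them. If $k_j=1$, then $p_j\le2/(K+1)\le K^{-1/2}$. Otherwise, dropping subscripts, we have $m\ge4$, $L\ge4$ and $k\le m/2$. Therefore

$$\prod_{t=1}^{L-1}\frac{k+t}{m+t}=\prod_{s=k+1}^m\frac{s}{s+L-1}\le\Big(1+\frac{L-1}{m}\Big)^{-m/2}\le\frac{16}{(L+3)^2}.$$

It follows that $p_j\le16\sqrt L/(L+3)^2\le L^{-1/4}\le K^{-1/6}$, as claimed.

Assigning prime factors to players shows that at most $n^{\log_2K}=K^{\log_2n}$ vectors have product $K$. The total is therefore at most

$$\sum_{K\ge2}(K+n)K^{\log_2n-n/24},$$

which tends to zero. □

Call a profile $y$, and the payoff $u_i(y)$, *low for $i$* if $U_i(y)\le\theta$. A profile is *clean* if it is low for nobody. Put

$$N_i(x)=\{a:(a,x_{-i})\text{ is not low for }i\},\qquad Y(x)=\prod_i\big(N_i(x)\cup\{x_i\}\big).$$

**Lemma 5.** *There is a constant $\gamma>0$ such that the following hold with high probability.*

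*(1) If $T$ is a closed extension of a seed at $x$, then each $w_i(T)$ is low for $i$, and $T\supseteq Y(x)$.*

*(2) Every equilibrium is clean.*

*(3) In Case 1, every line contains a profile that is low for all players, and at most $m/4$ profiles that are not clean.*

*(4) For all $x,z\in A$, there are at least $\gamma m^n$ clean profiles $y\in Y(x)$ with $z\in Y(y)$.*

*Proof.* (1) Fix $x$, the sizes, a player $i$ and an action $a\in A_i$. Also fix the type of seed, including its player and second action if it is an equilibrium seed. There are at most $M^9$ such choices. Given them, $T_{-i}$ is determined by the other players' payoffs.

If $|T_{-i}|\ge M^{1/3}$, the conditional probability that $a$ has no low payoff against $T_{-i}$ is at most $\exp(-M^{1/12})$. By Lemma 4 and a union bound, every $w_i(T)$ is low. Closedness then gives $N_i(x)\subseteq T_i$, and the seed contains $x$.

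(2) The expected number of equilibria that are not clean is at most $n\theta^m$.

(3) There are $nM$ lines. For each, the two failure probabilities are at most $(1-\theta^n)^m$ and $2^m(n\theta)^{m/4}$. Both are smaller than any power of $1/m$.

(4) By the Chernoff bound, except with probability $nm\exp(-\theta M/3)$, no action of any player has more than $2\theta M$ low payoffs. Then, for every $z$, requiring that $y$ be clean and $z\in Y(y)$ excludes a fraction of at most $4n\theta$ of all $y$. So it suffices to bound $|Y(x)|/m^n$ away from zero.

In Case 1, part (3) gives the bound $(3/4)^n$. In Case 2, the probability that some $x$ has six low payoffs among the $nm$ numbers $u_i(a,x_{-i})$ is at most

$$m^n(nm\theta)^6=n^6m^{(15-n)/2}\to0.$$

If player $i$ has $j$ such payoffs, her factor in $Y(x)$ has size at least $\max\{1,m-j\}\ge2^{-j}m$. Hence $|Y(x)|\ge2^{-5}m^n$. □

We can now prove the theorem. It is trivial if there is no equilibrium, since then $R\equiv0$. Otherwise take a game satisfying Lemma 5, an individually rational $x$, and a clean $y\in Y(x)$.

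By Lemmas 1 and 2(1), some state $v$ flat at $x$ has $W(v)\le E(x)+nm$. By Lemmas 3(3) and 5(1), a free path leads from $v$ to $v^y$. Lemma 2(3) gives

$$E(y)\le E(x)+nm.$$

Let $z$ be any equilibrium. By Lemma 5(2) and (4), we can apply this inequality twice and obtain $E(z)\le E(x)+2nm$. If $x$ is stochastically stable, then $W(v^x)\le W(v^z)$, and so $R(z)\le R(x)+2nm$. □

### Proof of Theorem 2

We are in Case 1. Call a profile *volatile* if it is clean and some player has a better reply that lowers another player's payoff. Call $y$ *complete* if, for every $i$, all the sets $N_j(y)$ are nonempty and

$$w_i\Big(A_i\times\prod_{j\ne i}N_j(y)\Big)=w_i.$$

**Lemma 6.** *With high probability, all but a vanishing fraction of profiles are volatile and complete, and no profile gives two players exactly their maxmin payoffs.*

*Proof.* Fix $y$. It is clean with probability at least $1-n\theta$. If $y_1$ is the $r$th best reply, the probability that no better reply of Player 1 hurts Player 2 is $1/r$. So $y$ fails to be volatile with probability at most $n\theta+(1+\log m)/m$.

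For completeness, fix $i$ and condition on the other players' payoffs. This fixes $B=\prod_{j\ne i}N_j(y)$, and $|B|\ge(1-2n\theta)M$ with high probability. Put

$$\omega=\max_a\min_{\beta\in B}U_i(a,\beta).$$

Since $\Pr(\omega>t)\le me^{-t|B|}$, we have $\mathbb E\omega\le(1+\log m)/|B|$.

The required equality holds unless the maximizing action has an entry below $\omega$ among its $M-|B|$ other entries. Those entries are independent of the entries on $A_i\times B$. So the failure probability is at most $(M-|B|)\mathbb E\omega=O(\theta\log m)$, which tends to zero. Markov's inequality proves the first assertion.

Finally, the profile at which $u_i=w_i$ is uniform on $A$ by symmetry, independently across players. Two of these profiles coincide with probability at most $n^2m^{-n}$. □

**Lemma 7.** *Suppose Lemma 5(3) holds and $m>2n$. For every individually rational $x$, there is a flat state $v$, at some profile, with $W(v)\le E(x)$.*

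*Proof.* For an equilibrium this follows from Lemmas 1 and 2(1). Let $x$ be any other individually rational profile.

*Step 1: A free path leads from $v^x$ to $v^y$ for some clean $y$.*

Suppose $x$ is not clean. By Lemma 5(3), a player $i$ with a low payoff has a better reply $b$.

Define a *round*, starting from a PSS at $x$, as follows. Player $i$ plays $b$ against $x_{-i}$ and revises until $v_i(b)=u_i(x)+1$. Each step is a single tremble from a PSS or a greedy step, and so is free. Then run the settling procedure with current profile $(b,x_{-i})$.

If no other player switches, neither does $i$, and the round ends at $(b,x_{-i})$. So if the round ends at $x$, some $k\ne i$ has switched at least twice. By Claim 1, $\sum_{k\ne i}\Psi_k$ has then fallen. This sum never rises during a round. Hence repeated rounds lead to a PSS at some $y\ne x$.

Let $\phi_k$ be the largest low payoff of player $k$, and put $\tau_k=\min\{\phi_k,u_k(x)-1\}$. There are two possibilities along the path just constructed.

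(a) *Some level $\lambda_j$ reaches $\tau_j$.* Stop at the first such time. In $v^x$, every action in $N_j(x)$ has valuation at least $\tau_j$. Since then, only greedy valuations have fallen, one unit at a time. So all actions in $N_j(x)$ are now greedy, and there are at least $3m/4$ of them.

Apply Lemma 3(1) to the players other than $j$ as long as possible. Each $k\ne j$ then has a greedy action $a_k$ that earns at least $\lambda_k$ against all of $T_{-k}$. Choose $a_j\in N_j(x)$ so that the profile $a$ is clean and $u_k(a)\ne\lambda_k$ for all $k\ne j$. This is possible, because these requirements exclude at most $m/4+n$ actions.

Now $u_k(a)>\lambda_k$ for $k\ne j$, and $u_j(a)>\phi_j\ge\lambda_j$. Lemma 3(2) gives a free path to $v^a$.

(b) *No level $\lambda_k$ reaches $\tau_k$.* Then $u_k(y)>\tau_k$ for all $k$. A player whose payoff at $x$ is not low does not have a low payoff at $y$. Every other player is strictly better off, since payoffs are distinct. Hence $\sum_k\min\{u_k,\phi_k+1\}$ is larger at $y$ than at $x$. Move freely to $v^y$, and repeat the argument if $y$ is not clean. This can happen only finitely often.

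*Step 2: A free path continues to $v^y$ for some $y$ that is an equilibrium or is volatile.*

If a clean profile is neither, it has a better reply that raises every player's payoff. One free tremble makes that reply greedy, and Lemma 3(2) leads to the improved profile. That profile is again clean. There can be only finitely many such improvements.

*Step 3: Conclusion.*

If $y$ is an equilibrium, then $v^x\notin D_y$. Lemma 2(3) gives $E(y)\le W(v^x)=E(x)$, and Lemma 1 supplies the flat state.

If $y$ is volatile, let $b$ be a better reply of a player $i$ that hurts a player $j$. From $v^y$, let $j$ tremble to an action that makes the profile low for everybody. Such an action exists by Lemma 5(3). Let every player except $j$ revise downward by one unit.

Now $b$ is greedy for $i$. Play $(b,y_{-i})$ and let $j$ revise downward by one unit. Both steps are free. The resulting state has

$$v_k(a)=\min\{u_k(a,y_{-k}),\,u_k(y)-1\}$$

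for all $k$ and $a$, so it is flat at $y$. Lemma 2(1) gives $W(v)\le W(v^x)=E(x)$. □

Finally, take a game satisfying Lemmas 5 and 6, and let $x$ and $z$ be any individually rational profiles. By Lemma 7, there is a state $v$, flat at some $x'$, with $W(v)\le E(x)$. By Lemmas 5(4) and 6, there is a volatile and complete $y\in Y(x')$ with $z\in Y(y)$.

Lemmas 3(3) and 5(1) give a free path from $v$ to $v^y$. Step 3 of Lemma 7 continues it freely to a state flat at $y$. Let $T$ be the closed extension that Lemma 3(3) provides for this state. Since $T\supseteq Y(y)$ and $y$ is complete,

$$z\in T\qquad\text{and}\qquad w_i(T)\le w_i\le u_i(z)\quad\text{for all }i.$$

By Lemma 6, $u_i(z)=w_i(T)$ for at most one player. So the free path continues to $v^z$, and Lemma 2(3) gives $E(z)\le E(x)$.

Since $x$ and $z$ were arbitrary, $E(x)=W(v^x)+R(x)$ is constant on the individually rational profiles. Minimizing $W(v^x)$ is therefore the same as maximizing $R(x)$. Lemma 2(2) completes the proof. □

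### Proof of Corollary 1

Condition on $x$ being an equilibrium, and fix $i$. The other players have $L=(n-1)(m-1)$ unilateral deviations. As in Lemma 4, the probability that all of them leave $i$ above her second-best payoff against $x_{-i}$ is

$$\prod_{t=1}^L\frac{1+t}{m+t}\le\frac6{(L+2)(L+3)},$$

where we used $m\ge3$. The expected number of equilibria is one. So the expected number of such pairs $(x,i)$ is at most $6n/L^2$, which tends to zero. When there is no such pair, Proposition 2(1) gives $R=\Delta-1$ at every equilibrium.

In (1), the depth of a strictest equilibrium exceeds that of every profile that is not a strictest equilibrium by at least $N-1>2nm$. So Theorem 1 applies. In (2), the largest depth is positive, and Theorem 2 applies. □

### Proof of Corollary 2

The probability of exactly two equilibria tends to $e^{-1}/2$ (Rinott and Scarsini 2000). So Corollary 1 remains valid after conditioning on this event.

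Condition further on each player's best reply to every action of her opponent. This determines the two equilibria, which differ in both coordinates. For each player and each equilibrium, consider her values $U_i$ against the opponent's equilibrium action. These four samples are independent. The conditioning fixes only the position of the maximum in each.

In one such sample, let $X_1$ and $X_2$ be the two largest values. Let $Z$ be the value at her action in the other equilibrium. Then $(m(1-X_1),\,m(X_1-X_2),\,Z)$ converges in distribution to three independent variables. The first two are standard exponential and the third is uniform.

Payoffs are the ranks of the $U_i$. Apply the law of large numbers to each player's $m^2-2m$ entries outside these samples. It shows that each payoff difference relevant below equals $m^2$ times the corresponding difference in $U_i$, up to a factor tending to one in probability.

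In the limit, Pareto comparisons depend only on the first coordinates, strictness only on the second, and risk dominance only on the third. With high probability, the two values of $\Delta$ are distinct and at least two, so the stricter equilibrium is uniquely selected. Independence and symmetry give the limits $1/2$, $1/4$ and $1/4$. □
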